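# BALANCED COUPLED DECODING: PROTECTION BEYOND PATH STRATA AND COMMON DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of language-model answers can be coordinated without changing the distribution of any one answer. For a common decoder, independent path stratification is known to succeed at least as often as independent sampling, whichever answers are correct. We show that path stratification can itself be improved in this sense, and we remove the common-decoder assumption from the full-batch guarantee. For any $K$ distributions, we consider the maximum-entropy coupling in which each answer occurs its expected number of times, rounded up or down. Under every correctness rule, its success count is distributed as a sum of independent Bernoulli variables whose parameters majorize the individual success probabilities. It therefore does at least as well as independent draws for batch success and for every reward with diminishing returns, and we determine exactly when it does better. Applied to path strata, the coupling needs $2K-1$ decodings. Its gain over independent strata can reach $(1-1/K)^K$, the largest possible value, and no further uniform improvement exists. Applied to different decoders with the same support, it strictly improves batch success under every nontrivial rule. Individual successes can be positively correlated, so the proof rests on a new majorization theorem for real-rooted counts.

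## 1 INTRODUCTION

A sampler must coordinate its answers before learning which ones are correct. A useful guarantee should therefore hold for every correctness rule. Anonymous (2027, Theorem 1) gives such a guarantee for *independent path strata*, which feed an arithmetic decoder one independent point from each of $K$ equal subintervals. The probability that $m$ fixed generations include a correct answer, called pass@$m$, is at least its value under independent and identically distributed (IID) sampling. The same comparison holds for concave rewards of the success count. All generations must use the same decoder.

This guarantee leaves room for improvement. Consider three answers $a,b,c$, in that order, with probabilities $1/4,1/2,1/4$. Two independent strata miss $b$ a quarter of the time and repeat it a quarter of the time. A fair choice between the batches $\{a,b\}$ and $\{b,c\}$ does neither. It raises pass@2 from $3/4$ to $1$ when the correct set is $\{b\}$ or $\{a,c\}$, and it ties under every other rule.

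Removing repeats is not automatically safe. The random-shift lattice removes every avoidable repeat, yet it can lose even to IID (Anonymous, 2027, Proposition 2). We show that removing repeats with maximum entropy is always safe, starting from independent draws from any $K$ distributions. This strengthens the path-stratification theorem in three ways.

- **A stronger benchmark.** For a common decoder, the resulting sampler does at least as well as independent path strata for every rule, every fixed subset of generations, and every concave reward. We characterize when the gain is strict.
- **No common decoder.** The full-batch guarantees hold when generations use different models, prompts, or temperatures.
- **No further uniform improvement.** A coupling that does at least as well for every rule and subset size must produce the same distribution of unordered batches.

Table 1 compares the constructions.

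**Related work.** Arithmetic Sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) decode structured uniform points. The protection theorem of Anonymous (2027) builds on the Bernoulli-sum comparison of Hoeffding (1956), whose majorization form is due to Karlin & Novikoff (1963) and Gleser (1975). Goldstein et al. (2011) compare coarser and finer stratifications, with independent draws in both.

Our common-decoder sampler is classical when all answer probabilities are below $1/K$. It is then Deville's systematic sampling, which Chauvet (2012) identified with ordered pivotal sampling (Deville & Tillé, 1998). Its advantage over *IID* is known: Chauvet & Ruiz-Gazen (2016) compare variances, and the success-count comparison follows from Hoeffding's theorem and the strong Rayleigh property (Borcea et al., 2009; Brändén & Jonasson, 2012). To our knowledge, the comparison with *independent strata* is new, as is the theorem for arbitrary distributions.

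Dependent rounding also preserves marginals while rounding counts (Gandhi et al., 2006), and Asadpour & Saberi (2010) use maximum entropy to round matchings. Negative-correlation guarantees in this literature concern choices of one common answer (Bansal et al., 2016; Harris et al., 2026) or the counts of different answers (Saha & Srinivasan, 2010). We need to match independent draws from the given distributions on every set of answers at once. Our proof uses the real-rootedness of matching polynomials (Heilmann & Lieb, 1972; Wagner, 2009) and a property implied by same-phase stability (Leake & Ryder, 2016).

**Table 1:** Guarantees that hold for every success rule. The first three columns assume a common decoder. The last concerns full-batch protection against independent decoding.

| Construction | At least IID | At least path strata | Rounded answer counts | Different decoders |
|---|---|---|---|---|
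| Random-shift lattice | No | No | Yes | No |
| Independent path strata | Yes | Reference | No | No |
| Balanced coupling | Yes | Yes | Yes | Yes |

## 2 SOURCES AND BALANCED COUPLINGS

Path strata and different decoders both supply $K$ distributions, with one answer to be drawn from each. We define a coupling for this general setting and then give an explicit sampler for path strata.

### 2.1 Strata and decoders as sources

Fix a finite set $\mathcal Y$ of complete answers and $K\ge2$ generations, called *lanes*. A *success rule* is a set $A\subseteq\mathcal Y$ of correct answers. It is shared by the lanes and unknown to the sampler. A *source* is a distribution on $\mathcal Y$. We use sources $R_1,\dots,R_K$ in two ways.

**Common decoder.** Let $D:[0,1)\to\mathcal Y$ be an arithmetic decoder for $P$, with any fixed token order. Thus $D^{-1}(y)$ is a half-open interval of length $P(y)$. Let $R_j$ be the law of $D(U)$ for $U$ uniform on $[(j-1)/K,j/K)$. Given any coupling of these sources, *shuffle* the answers over the lanes by an independent uniform permutation. Each lane then has law $P$. The independent coupling gives independent path strata.

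**Different decoders.** Let $R_r=P_r$ be the law of lane $r$, and do not shuffle. The independent coupling gives ordinary independent decoding.

Write $p_{jy}=R_j(y)$. For a batch $z\in\mathcal Y^K$, let $n_y(z)$ count the occurrences of $y$. Under every coupling, the expected count is the *load* $c_y=\sum_jp_{jy}$.

**Definition 1 (Balanced coupling).** *A batch $z$ is balanced if $n_y(z)\in\{\lfloor c_y\rfloor,\lceil c_y\rceil\}$ for every $y$. The balanced coupling is the law of maximum entropy among couplings of $R_1,\dots,R_K$ supported on balanced batches.*

Appendix A.1 shows that this law exists and is unique. It does not depend on $A$. For a common decoder, we call its shuffled version *balanced path strata*.

### 2.2 An explicit sampler for a common decoder

Only answers that cross a stratum boundary can be unbalanced. Rescale the code interval to $[0,K)$, so that stratum $j$ is $[j-1,j)$. An answer with interval $[u,v)$ is *split* if $u$ and $v$ are nonintegers lying in different strata $j<k$. Its two end pieces have lengths
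$$a=j-u,\qquad b=v-(k-1).$$
Each stratum contains the right end of at most one split answer.

Draw points $W_1,\dots,W_K$ from left to right. If stratum $k$ contains no such right end, draw $W_k$ uniformly in it. Otherwise, choose the piece $[k-1,v)$ with probability
$$
\frac{(a+b-1)_+}{a}\quad\text{if }W_j\in[u,v),\qquad
\min\Big\{1,\frac{b}{1-a}\Big\}\quad\text{if }W_j\notin[u,v),
\tag{1}
$$
and choose $[v,k)$ with the remaining probability. Draw $W_k$ uniformly in the chosen piece. Finally, set $Z_k=D(W_k/K)$.

**Proposition 1 (Sampling balanced path strata).** *The batch $Z$ has exactly the balanced law. It can be generated with $2K-1$ decodings in two parallel stages.*

The first stage decodes the $K-1$ interior stratum boundaries, which reveals every split answer and its interval. Drawing the points then needs no model calls, and the second stage decodes them. Appendix A.6 verifies the law.

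## 3 PROTECTION BEYOND INDEPENDENT PATH STRATA

Balancing never loses to independent draws from the same sources. We state this comparison with its equality cases, explain the inequality behind it, and show that it cannot be improved uniformly.

### 3.1 Balancing protects every success rule

For $q\in[0,1]^K$, let $S_q$ be a sum of independent Bernoulli variables with parameters $q_j$. A vector $\theta$ *majorizes* $q$ if the two have equal sums and, for each $k$, the $k$ largest entries of $\theta$ sum to at least the $k$ largest entries of $q$. Majorization makes the parameters more unequal and their Bernoulli sum more concentrated.

Path stratification helps because it replaces equal success probabilities by unequal ones. The theorem shows that balancing has the same effect a second time, although no source's success probability changes.

Call source $j$ *mixed* if $0<R_j(A)<1$. Two sources are *connected* if they are joined by a chain of sources in which consecutive supports intersect. Write $e_m$ for the $m$th elementary symmetric polynomial.

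**Theorem 1 (Balanced protection).** *Let $Z$ follow the balanced coupling of arbitrary sources $R_1,\dots,R_K$. For any success rule $A$, put*
$$q_j=R_j(A),\qquad s=\frac1K\sum_jq_j,\qquad N=\#\{j:Z_j\in A\}.$$
*Then $N$ has the law of $S_\theta$ for some $\theta\in[0,1]^K$ that majorizes $q$. Moreover:*

**(i) Fixed-subset success.** *After shuffling, any fixed $1\le m\le K$ lanes satisfy*
$$
\mathbb P(\text{pass@}m)=1-\frac{e_m(1-\theta)}{\binom Km}
\;\ge\;1-\frac{e_m(1-q)}{\binom Km}
\;\ge\;1-(1-s)^m .
\tag{2}
$$

**(ii) Success-count rewards.** *Every discrete-concave $\phi$ satisfies*
$$
\mathbb E\phi(N)\;\ge\;\mathbb E\phi(S_q)\;\ge\;\mathbb E\phi(\mathrm{Binomial}(K,s)).
\tag{3}
$$
*The corresponding comparisons hold for the success count in any fixed subset of shuffled lanes.*

**(iii) Strict improvement.** *The vector $\theta$ is a permutation of $q$ if and only if no two mixed sources are connected. If two are connected, the first inequality in (3) is strict for every strictly concave $\phi$. The first inequality in (2) is then strict for every $m\ge2$ at which its right side is below one.*

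For a common decoder, the expressions involving $q$ in (2) and (3) are the values of independent path strata. The *second* inequalities are thus Theorem 1 of Anonymous (2027), and the *first* inequalities are the improvement. Full-batch statements do not depend on shuffling, so they also apply to lanes with different decoders.

**Corollary 1 (Different decoders).** *For any $P_1,\dots,P_K$, the balanced coupling preserves each lane's law and does at least as well as independent decoding for every concave reward of the full success count. In particular,*
$$\mathbb P(\text{pass@}K)\ge1-\prod_r\big(1-P_r(A)\big)\qquad\text{for every }A.$$
*If the decoders have the same support, the inequality is strict whenever $0<P_1(A)<1$.*

Giving stratified code points to different decoders offers no such guarantee. Take decoders uniform on $\{a,b\}$ and $\{b,c\}$, ordered alphabetically. Opposite strata produce $(a,c)$ or $(b,b)$. For $A=\{b\}$, pass@2 falls from $3/4$ to $1/2$, whereas balancing raises it to $1$.

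### 3.2 Real roots replace negative correlation

A standard route to inequalities like (3) is negative association of the success indicators (Shao, 2000). That property fails here.

**Example 1.** Take three sources uniform on $\{a,b\}$, $\{b,c\}$, and $\{c,d\}$. Answers $b$ and $c$ have load one, so the only possible balanced batches are $(a,b,c)$ and $(b,c,d)$. Under $A=\{a,c\}$, the first and third success indicators are equal. Nevertheless, $\theta=(1,1/2,0)$ majorizes $q=(1/2,1/2,1/2)$.

What holds in general is that the generating polynomial of $N$ has only real zeros, even after one source's correct answers are reweighted. The following result shows that this is enough.

**Theorem 2 (Majorization for real-rooted counts).** *Let $X_1,\dots,X_K$ be any $K\ge1$ binary random variables, and let $N=\sum_jX_j$. Suppose that $t\mapsto\mathbb E[u^{X_j}t^N]$ has only real zeros for every $j$ and every $u>0$. Then $N$ has the law of $S_\theta$ for some $\theta$ that majorizes $(\mathbb EX_1,\dots,\mathbb EX_K)$.*

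For a determinantal process with a Hermitian kernel, this is Schur's theorem that eigenvalues majorize diagonal entries. The hypothesis is more general and permits positive correlations. The proof constructs functions $0\le F_j\le1$ on $[0,1]$ with integrals $\mathbb EX_j$ and sum $\#\{i:\theta_i>\tau\}$ at $\tau$. Majorization follows by integration. Appendices A.2–A.4 prove both theorems.

### 3.3 No further uniform improvement is possible

Independent strata improve on IID, and balancing improves on independent strata. This sequence cannot be continued.

**Theorem 3 (Admissibility).** *Let $Z$ follow the balanced coupling, and let $Z'$ be any random batch of $K$ answers with $\mathbb En_y(Z')=c_y$ for all $y$. Suppose that, after shuffling, $Z'$ has pass@$m$ at least that of $Z$ for every $m$ and every success rule. Then the two unordered batches have the same law.*

For a common decoder, every marginal-preserving coupling has loads $KP(y)$, so the theorem covers all competitors. If one beats balanced path strata for some rule and lane subset, it loses for another.

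It also follows that independent path strata admit a uniform improvement exactly when some answer is split. If none is split, they are already balanced. If $y$ is split, Theorem 1(iii) gives a strict pass@2 gain for $A=\{y\}$. Appendix A.5 proves Theorem 3.

## 4 SIZE, COST, AND SCOPE OF THE GAIN

The gain over path strata can be as large as the marginals permit. Batch-success protection for different decoders can be computed efficiently from a probability table. Two small examples show why the remaining assumptions are needed.

### 4.1 How large can the gain be?

No marginal-preserving coupling exceeds independent pass@$K$ by more than $(1-1/K)^K$ (Helcig & Jaggi, 2026, Proposition 4). Since path strata are at least as good as IID, this also bounds the gain over path strata. Balancing attains the bound.

**Proposition 2 (Size of the gain).** *Under the balanced coupling, each answer $y$ appears with probability $\min\{1,c_y\}$, the maximum over all couplings, and*
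$$\mathbb P(N=0)\le\min\Big\{\prod_j(1-q_j),\ \prod_{y\in A}(1-c_y)_+\Big\}.\tag{4}$$
*For every $K\ge2$, there are a common decoder and a rule for which IID and independent path strata both fail with probability $(1-1/K)^K$, while balanced path strata never fail.*

In particular, balancing is optimal whenever exactly one answer is correct. Under every rule, it maximizes the expected number of distinct correct answers.

### 4.2 Can different decoders be balanced efficiently?

For general sources, Definition 1 requires solving an entropy program. If only pass@$K$ matters, the dependent rounding of Gandhi et al. (2006) suffices, with a suitable choice of rounding paths.

**Proposition 3 (Efficient batch-success protection).** *Given the table $(p_{jy})$, one can sample a balanced batch with exact marginals $R_j$ using polynomially many arithmetic operations and random draws in $K$ and $|\mathcal Y|$. Its pass@$K$ is at least $1-\prod_j(1-R_j(A))$ for every $A$.*

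Appendix A.6 proves both propositions.

### 4.3 Can the remaining assumptions be dropped?

**Shuffling is needed for subsets.** In Example 1, unshuffled lanes one and three have pass@2 equal to $1/2$, below the independent value $3/4$. Only one coupling has balanced batches there. With different decoders, balance is therefore incompatible in general with protecting every named subset.

**Correctness must be determined by the answer.** Keep only the first two sources of Example 1, so that balance forces $(a,b)$ or $(b,c)$. Suppose a grader accepts $a,b,c$ with probabilities $0,1/2,1$, independently across lanes. The balanced batch fails with probability $1/4$, while independent draws fail with probability $3/16$.

## 5 LIMITATIONS

The improvement comes from answers shared by several sources. It can be small when every complete answer is very unlikely, as in long open-ended generation. The theorems also apply to extracted answer labels that determine correctness, but sampling then requires the label probabilities.

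We preserve complete-answer distributions and do not claim the stronger synchronous contract of Anonymous (2027). The samplers assume exact arithmetic. For different decoders, Proposition 3 needs an explicit table and covers only pass@$K$. We report no language-model experiments.

## 6 CONCLUSION

Independent draws from any $K$ distributions can be stripped of all avoidable repeats without changing their marginals or lowering any concave reward of the success count. This yields a sampler that dominates independent path strata and extends full-batch protection to different decoders. The gain is strict exactly when two mixed sources are connected, and no coupling improves on the result uniformly.

## A PROOFS

We first show that the balanced law has product weights and real-rooted success counts. We then prove the majorization theorem and deduce protection. The equality cases, admissibility, and the algorithms follow.

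### A.1 Product weights and real roots

Let $\Omega$ be the set of balanced batches $z$ with $p_{jz_j}>0$ for all $j$. Encode a batch by the matrix $M(z)_{jy}=\mathbf 1\{z_j=y\}$. Let $\mathcal P$ be the polytope of nonnegative matrices that vanish wherever $p$ does, have unit row sums, and have column sums in $[\lfloor c_y\rfloor,\lceil c_y\rceil]$. Bipartite incidence matrices are totally unimodular, so
$$p\in\mathcal P=\operatorname{conv}\{M(z):z\in\Omega\}.\tag{5}$$

**Lemma 1 (Product weights).** *The balanced coupling exists and is unique. It has the form*
$$\mu(z)\propto\prod_jw_{jz_j},\qquad z\in\Omega,\tag{6}$$
*with $w_{jy}>0$ whenever $p_{jy}>0$. Conversely, a law of this form with marginals $R_j$ is the balanced coupling.*

*Proof.* Equation (5) gives a feasible law. Compactness and strict concavity of entropy give a unique maximizer.

For $z\in\Omega$ and small $\varepsilon>0$, the matrix $(p-\varepsilon M(z))/(1-\varepsilon)$ lies in $\mathcal P$. Indeed, integer loads are unchanged, and the other loads lie strictly between their bounds. Some feasible law therefore gives positive mass to $z$. Entropy has infinite inward derivative at zero mass, so the maximizer is positive throughout $\Omega$. Lagrange multipliers for the marginal constraints now give (6).

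Conversely, suppose a feasible $\mu$ has form (6). Then $\mathbb E_\nu\log\mu$ is the same for all feasible $\nu$. Hence their entropies satisfy $H(\nu)\le-\mathbb E_\nu\log\mu=H(\mu)$. □

The next lemma is of Heilmann–Lieb type, and we include a proof. A polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. Differentiation, identifying variables, and setting a variable to a real constant preserve stability (Wagner, 2011, Lemma 2.4).

**Lemma 2 (Real roots).** *Under any law of form (6), and for any $A$, the polynomial $\mathbb Et^N$ has only real zeros.*

*Proof.* Set $w_{jy}=0$ where $p_{jy}=0$. The polynomial $\prod_j\sum_yw_{jy}x_y$ is stable, since each factor has positive imaginary part when all variables do. Restricting to balanced batches keeps one degree, or two consecutive degrees, in each variable. We check that this preserves stability.

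Write a stable polynomial as $f=\sum_if_ix^i$, with $f_i$ depending on the other variables. Then $h=\partial_x^\ell f/\ell!$ and $f_\ell=h|_{x=0}$ are stable for every $\ell$. So each single term $f_\ell x^\ell$ is stable. It remains to consider $f_\ell+f_{\ell+1}x$ with $f_\ell\not\equiv0$.

Fix the other variables in the upper half-plane. The zeros $\zeta$ of $h$ are then nonzero and satisfy $\operatorname{Im}\zeta\le0$. Thus
$$(\ell+1)\frac{f_{\ell+1}}{f_\ell}=\frac{h'(0)}{h(0)}=-\sum_\zeta\frac1\zeta$$
has nonpositive imaginary part. If $\operatorname{Im}x>0$, then $\operatorname{Im}(1/x)<0$, so
$$f_\ell+f_{\ell+1}x=xf_\ell\,(1/x+f_{\ell+1}/f_\ell)\ne0.$$

Applying this to each variable shows that $\sum_{z\in\Omega}\prod_jw_{jz_j}x_{z_j}$ is stable. Set $x_y=t$ for $y\in A$ and $x_y=1$ otherwise. The result is a positive multiple of $\mathbb Et^N$. It is stable with real coefficients, so its zeros are real. □

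### A.2 Majorization for real-rooted counts

We use the common-interlacing criterion of Fell, Dedieu, and Chudnovsky–Seymour (see Marcus et al., 2015, Lemma 4.5). If all convex combinations of two monic polynomials of equal degree are real-rooted, then the $i$th largest zero of either is at least the $(i+1)$st largest zero of the other.

The following lemma turns this information into a positive measure. Its last step is the classical formula for a product of two Stieltjes transforms.

**Lemma 3.** *Let $1=\theta_0\ge\theta_1\ge\dots\ge\theta_{K+1}=0$, and suppose $\theta_{i-1}\ge\alpha_i\ge\theta_{i+1}$ for $1\le i\le K$. There is a probability measure $\nu$ on $[0,1]$ such that*
$$\frac{\prod_{i=1}^K(x-\alpha_i)}{\prod_{i=0}^{K+1}(x-\theta_i)}=\int\frac{d\nu(\tau)}{(x-\tau)^2},\qquad x>1.$$

*Proof.* Split the ratio into two factors using the chains
$$\theta_0\ge\alpha_1\ge\theta_2\ge\alpha_3\ge\cdots,\qquad
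\theta_1\ge\alpha_2\ge\theta_3\ge\alpha_4\ge\cdots.$$
Each chain begins and ends with a $\theta$. Each factor is thus a ratio of monic polynomials with interlacing zeros, whose denominator has degree one more than its numerator. After cancellation, it has simple poles with positive residues summing to one.

The factors therefore equal $\mathbb E(x-V)^{-1}$ and $\mathbb E(x-V')^{-1}$ for random variables $V,V'\in[0,1]$, which we take independent. Since
$$\frac1{(x-V)(x-V')}=\int_0^1\frac{d\lambda}{(x-\lambda V-(1-\lambda)V')^2},$$
we may take $\nu$ to be the law of $\Lambda V+(1-\Lambda)V'$, with $\Lambda$ independent and uniform on $[0,1]$. □

*Proof of Theorem 2.* **Bernoulli parameters.** The polynomial $\mathbb Et^N$ has degree at most $K$, and its zeros are real and nonpositive. Hence it equals $\prod_{i=1}^K(1-\theta_i+\theta_it)$ for some $1\ge\theta_1\ge\dots\ge\theta_K\ge0$. So $N$ has the law of $S_\theta$, and
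$$\chi(x):=\mathbb E\big[(x-1)^Nx^{K-N}\big]=\prod_{i=1}^K(x-\theta_i).$$

**Conditioning on one variable.** Write $q_j=\mathbb EX_j$, and first suppose $0<q_j<1$. For $b\in\{0,1\}$, define the monic polynomial
$$\chi_j^b(x)=\mathbb E\big[(x-1)^Nx^{K-N}\mid X_j=b\big].$$
Reweighting by $u^{X_j}$ produces every mixture of the two conditional laws with positive weights. By the hypothesis and the preceding step, every such mixture of $\chi_j^0$ and $\chi_j^1$ has all its zeros in $[0,1]$. By continuity, so do $\chi_j^0$ and $\chi_j^1$ themselves.

Since $\chi=q_j\chi_j^1+(1-q_j)\chi_j^0$, the interlacing criterion applies to each pair $\chi_j^b,\chi$. Lemma 3 gives probability measures $\nu_j^b$ on $[0,1]$ with
$$\frac{\chi_j^b(x)}{x(x-1)\chi(x)}=\int\frac{d\nu_j^b(\tau)}{(x-\tau)^2}.$$
Averaging over $b$ yields
$$\int\frac{q_j\,d\nu_j^1(\tau)+(1-q_j)\,d\nu_j^0(\tau)}{(x-\tau)^2}=\frac1{x(x-1)}=\int_0^1\frac{d\tau}{(x-\tau)^2}.$$
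This transform determines a finite measure on $[0,1]$, because its expansion at infinity gives all moments. Therefore $q_j\nu_j^1+(1-q_j)\nu_j^0$ is Lebesgue measure. In particular, $q_j\nu_j^1$ has a density $F_j$ with $0\le F_j\le1$ and $\int_0^1F_j=q_j$, and
$$\frac{\mathbb E[X_j(x-1)^Nx^{K-N}]}{x(x-1)\chi(x)}=\int_0^1\frac{F_j(\tau)\,d\tau}{(x-\tau)^2}.\tag{7}$$
If $q_j\in\{0,1\}$, the same statements hold with $F_j\equiv q_j$.

**Summing the densities.** The sum over $j$ of the numerators in (7) depends only on the law of $N$. Computing it for $S_\theta$ gives
$$\mathbb E\big[N(x-1)^Nx^{K-N}\big]=(x-1)\chi(x)\sum_i\frac{\theta_i}{x-\theta_i}.$$
Consequently,
$$\int_0^1\frac{\sum_jF_j(\tau)}{(x-\tau)^2}\,d\tau=\sum_i\frac{\theta_i}{x(x-\theta_i)}=\sum_i\int_0^{\theta_i}\frac{d\tau}{(x-\tau)^2}.$$
By uniqueness again, $\sum_jF_j(\tau)=\#\{i:\theta_i>\tau\}$ almost everywhere. For any set $J$ of $k$ indices,
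$$\sum_{j\in J}q_j=\int_0^1\sum_{j\in J}F_j(\tau)\,d\tau\le\int_0^1\min\big\{k,\#\{i:\theta_i>\tau\}\big\}\,d\tau=\theta_1+\dots+\theta_k.$$
Both vectors sum to $\mathbb EN$, so $\theta$ majorizes $q$. □

### A.3 Balanced protection

*Proof of Theorem 1, except part (iii).* Let $X_j=\mathbf 1\{Z_j\in A\}$. Reweighting (6) by $u^{X_j}$ multiplies $w_{jy}$ by $u$ for $y\in A$, so it gives another law of form (6). Lemma 2 verifies the hypothesis of Theorem 2, which supplies $\theta$.

**Success-count rewards.** This step is the classical Bernoulli-sum comparison. Majorization lets us pass from $\theta$ to a permutation of $q$ by finitely many *transfers* (Marshall et al., 2011, Lemma 2.B.1). A transfer preserves the sum of two coordinates and moves both strictly between their old values. It increases their product by some $\delta>0$.

If $W$ is the sum of the other Bernoulli variables, the expected reward changes by
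$$\delta\,\mathbb E\big[\phi(W+2)-2\phi(W+1)+\phi(W)\big]\le0.\tag{8}$$
This proves the first inequality in (3). The second follows in the same way, since $q$ majorizes $(s,\dots,s)$.

**Fixed subsets.** Let $J$ be a uniform $m$-subset of $\{1,\dots,K\}$. Given $n$ successes in the full batch, the expected reward of $m$ shuffled lanes is
$$\phi_m(n)=\mathbb E\phi(L_n),\qquad L_n=|J\cap\{1,\dots,n\}|.$$
By symmetry between $n+1$ and $n+2$, its second difference is
$$\mathbb E\big[\phi(L_n+2)-2\phi(L_n+1)+\phi(L_n);\ \{n+1,n+2\}\subseteq J\big]\le0.$$
Applying (3) to $\phi_m$ completes part (ii).

For (i), take $\phi(n)=\min\{1,n\}$. The shuffled failure probability depends only on the law of the full count. Computing it for $S_\theta$ gives $e_m(1-\theta)/\binom Km$, and likewise for $q$ and $(s,\dots,s)$. □

### A.4 Equality cases

We express the variance reduction through two independent batches, using the alternating-path switching familiar from matching theory. A matroid argument then identifies when it vanishes.

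*Proof of Theorem 1(iii).* Both $\Omega$ and the weights in (6) factor over connected components of sources. If no component contains two mixed sources, the $X_j$ are independent. Then $N$ has the law of $S_q$, so $\theta$ is a permutation of $q$. We now prove the converse.

**Trails.** Draw $z,z'$ independently from $\mu$. For each $j$ with $z_j\ne z'_j$, draw an arc $z_j\to z'_j$ labelled $j$. At each answer, the in-degree and out-degree differ by at most one. Independently at each answer, choose a uniform maximal pairing of incoming with outgoing arcs. An answer of total degree $g$ has $\lceil g/2\rceil!$ such pairings.

The pairings divide the arcs into open and closed trails. An answer $y$ is the end of a trail exactly when $n_y(z)\ne n_y(z')$, and it carries at most one trail end.

*Reversing* a trail swaps $z_j$ and $z'_j$ for all its labels and keeps the pairings. This exchanges the two counts at the trail's ends and changes no other count, so both batches remain in $\Omega$. It also preserves $\mu(z)\mu(z')$ and the number of pairings. Reversal therefore preserves probability.

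**A variance identity.** Call an arc *crossing* if exactly one of its endpoints lies in $A$. Let $\kappa$ be the number of crossing arcs on a trail, and put $\Delta_j=\mathbf 1\{z_j\in A\}-\mathbf 1\{z'_j\in A\}$. Along a trail, the sum of the $\Delta_j$ telescopes, and its square is $\kappa\bmod2$. Products from different trails cancel in expectation, by reversing one of them. Hence
$$2\operatorname{Var}N=\mathbb E\sum_{\text{trails}}(\kappa\bmod2),\qquad
2\sum_jq_j(1-q_j)=\mathbb E\sum_j\Delta_j^2=\mathbb E\sum_{\text{trails}}\kappa.$$
Suppose $\theta$ is a permutation of $q$. These two quantities are then equal. Since $\mu$ is positive on $\Omega$,
$$\text{no trail has two crossing arcs, for any }z,z'\in\Omega\text{ and any pairings.}\tag{9}$$

Suppose also that two mixed sources are connected. Choose a shortest chain $j=r_0,r_1,\dots,r_l=k$ between distinct mixed sources, and choose $y_i$ in the supports of both $R_{r_{i-1}}$ and $R_{r_i}$. Interior sources are not mixed, so all $y_i$ have the same correctness. Replacing $A$ by its complement if necessary, assume they lie in $A$. We derive a contradiction.

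**A matroid.** On the disjoint union of the source indices and $A$, define
$$B(z)=\{r:z_r\notin A\}\cup\{y\in A:n_y(z)>\lfloor c_y\rfloor\}.$$
Each $B(z)$ has size $K-\sum_{y\in A}\lfloor c_y\rfloor$. The elements of $B(z)\triangle B(z')$ are the labels of crossing arcs and the trail ends in $A$. By (9), each trail contains zero or two of these elements.

Reversing the trail through an element of $B(z)\setminus B(z')$ thus exchanges it for one element of $B(z')\setminus B(z)$. So the sets $B(z)$, for $z\in\Omega$, are the bases of a matroid.

A matroid is the direct sum of its components, and any two distinct elements of a component lie in a common circuit (Oxley, 2011, Chapter 4). Let $C$ be the component containing $j$. Then $|B(z)\cap C|$ is constant. By (5), the affine function
$$G(M)=\sum_{r\in C}\Big(1-\sum_{y\in A}M_{ry}\Big)+\sum_{y\in C}\Big(\sum_rM_{ry}-\lfloor c_y\rfloor\Big)$$
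is constant on $\mathcal P$. Here the outer sums run over the source indices and the answers in $C$, respectively.

**The component contains $k$.** With $E_{ry}$ denoting a matrix unit, put
$$d^0=\sum_{i=1}^l\big(E_{r_{i-1}y_i}-E_{r_iy_i}\big).$$
Its column sums vanish. Its row sums are $1$ at $j$, $-1$ at $k$, and zero elsewhere.

Since $j$ is mixed, there are $z,z'\in\Omega$ with $z_j\in A$ and $z'_j\notin A$. Reversing the trail through $j$ turns $z$ into some $z''\in\Omega$ and, by (9), changes no other success indicator. Let $d^j$ be $M(z'')-M(z)$ with the columns in $A$ set to zero. Its row sums are $1$ at $j$ and zero elsewhere, and its column sums vanish at integer loads. Define $d^k$ in the same way.

The matrix $d=d^0-d^j+d^k$ vanishes wherever $p$ does and has zero row sums. Its column sums vanish on $A$ and at integer loads. Thus $p+\varepsilon d\in\mathcal P$ for small $\varepsilon>0$, and
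$$0=G(p+\varepsilon d)-G(p)=\varepsilon\big(\mathbf 1\{k\in C\}-1\big).$$
So $k\in C$, and some circuit $\Gamma$ contains both $j$ and $k$.

Extend $\Gamma\setminus\{k\}$ to a basis $B(z)$. Exchanging $j$ for $k$ gives another basis $B(z')$. These two batches have equal counts on $A$, so no trail ends in $A$. Every trail then has an even number of crossing arcs. But arc $j$ is crossing, contradicting (9).

**Strictness.** If two mixed sources are connected, the passage from $\theta$ to $q$ therefore uses at least one transfer. For strictly concave $\phi$, (8) is negative.

For pass@$m$ with $m\ge2$, consider the last transfer. It increases $e_m$ of the failure probabilities by $\delta$ times $e_{m-2}$ of the $K-2$ unchanged ones. If $e_m(1-q)>0$, at least $m-2$ of these are positive, so the increase is strict. □

*Proof of Corollary 1.* Apply Theorem 1 with $R_r=P_r$ and $m=K$. With a common support and $0<P_1(A)<1$, all sources are mixed and connected, and $\prod_r(1-P_r(A))>0$. □

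### A.5 Admissibility

*Proof of Theorem 3.* For $T\subseteq\mathcal Y$, let $n_T$ and $n'_T$ count the answers of $Z$ and $Z'$ that lie in $T$. When $T$ is the set of incorrect answers, $m$ shuffled lanes of $Z$ all fail with probability $\mathbb E\binom{n_T}{m}/\binom Km$. The hypothesis is therefore
$$\mathbb E\binom{n'_T}{m}\le\mathbb E\binom{n_T}{m}\qquad\text{for all }T\text{ and }1\le m\le K.\tag{10}$$

Put $\ell_y=\lfloor c_y\rfloor$. Taking $T=\{y\}$ and $m=2$, and using equality of the means, gives
$$\mathbb E(n'_y-\ell_y)(n'_y-\ell_y-1)\le\mathbb E(n_y-\ell_y)(n_y-\ell_y-1)=0.$$
The integrand is nonnegative on integers, so $n'_y\in\{\ell_y,\ell_y+1\}$ almost surely.

Each batch thus consists of $\ell_y$ copies of every $y$ and a set of $h=K-\sum_y\ell_y$ extra answers. Let $\pi_J$ and $\pi'_J$ be the probabilities that the respective extra sets contain $J$. Vandermonde's identity gives
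$$\mathbb E\binom{n_T}{m}=\sum_{J\subseteq T,\ |J|\le m}\binom{\sum_{y\in T}\ell_y}{m-|J|}\pi_J,$$
and similarly for $Z'$.

We show by induction on $|J|$ that $\pi'_J=\pi_J$, starting from the empty set. If this holds below size $m$, then (10) with $|T|=m$ gives $\pi'_T\le\pi_T$. Both sides sum to $\binom hm$ over such $T$, so equality holds throughout. At size $h$, these probabilities are the laws of the extra sets. □

### A.6 Samplers and extremal examples

*Proof of Proposition 1.* An answer that is not split has at most one entry $p_{jy}$ strictly between zero and one. Its count is therefore balanced under every coupling.

Consider a split answer $y$ with end strata $j<k$. Put $I=\mathbf 1\{Z_j=y\}$ and $I'=\mathbf 1\{Z_k=y\}$. By induction, $W_j$ is uniform in its stratum. Equation (1) then gives
$$\mathbb P(I'=1)=(a+b-1)_++\min\{1-a,b\}=b,$$
so $W_k$ is also uniform in its stratum.

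The pair $(I,I')$ takes the values $(1,0)$ and $(0,1)$ with positive probability. It also takes $(0,0)$ exactly when $a+b<1$, and $(1,1)$ exactly when $a+b>1$. These are precisely the patterns that balance $y$.

The law of $Z$ is thus $\prod_rp_{rz_r}$ times one factor for each split answer, namely $\mathbb P(I'=i'\mid I=i)/\mathbb P(I'=i')$ at the realized pattern $(i,i')$. This factor is positive on two or three affinely independent patterns. On them its logarithm is affine, so it equals $\gamma\alpha^i\beta^{i'}$ for positive constants $\alpha,\beta,\gamma$. The law therefore has form (6), and Lemma 1 identifies it as the balanced coupling. The decoding count was established in Section 2.2. □

*Proof of Proposition 2.* If $c_y\ge1$, then $y$ always appears. Otherwise, $n_y$ is binary with mean $c_y$. The union bound shows that no coupling does better.

The first bound in (4) is Theorem 1(i). The second is immediate if some $y\in A$ has $c_y\ge1$, or if $A$ is empty. Otherwise, $N=\sum_{y\in A}n_y$ is a sum of binary variables, and reweighting by $u^{n_y}$ preserves form (6). Lemma 2, Theorem 2, and (8) then give $\mathbb P(N=0)\le\prod_{y\in A}(1-c_y)$.

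For the example, alternate $K$ correct answers of probability $1/K^2$ with $K-1$ incorrect answers of probability $1/K$. The $j$th correct answer occupies
$$\Big[\frac{j-1}K+\frac{j-1}{K^2},\ \frac{j-1}K+\frac j{K^2}\Big),$$
which lies in stratum $j$. Thus $q_j=s=1/K$, and both IID and independent strata fail with probability $(1-1/K)^K$. Each incorrect answer has load one. A balanced batch therefore contains exactly $K-1$ incorrect answers and one correct answer. □

*Proof of Proposition 3.* **Algorithm.** Maintain $M\in\mathcal P$, starting from $p$. Its entries in $(0,1)$ form a bipartite graph on rows and columns. Call a column *open* if its current sum is not an integer. A row or a non-open column cannot have degree one.

While an edge remains, start a nonbacktracking walk at an open column, or on any edge if there is none. Stop at the first repeated vertex or on reaching another open column. This yields a simple cycle with at most one open column, or a simple path whose only open columns are its two ends.

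Add $\xi$ and $-\xi$ alternately along this cycle or path. Choose $\xi$ with mean zero from the two extreme values that keep $M$ in $\mathcal P$. Both values are nonzero. Each step makes an entry or an open column sum integral, and neither changes afterwards. After at most $(K+1)|\mathcal Y|$ steps, $M$ encodes a balanced batch. Every step preserves $\mathbb EM=p$.

**Protection.** Fix $A$. Define
$$\Phi(M)=\prod_j\Big(1-\sum_{y\in A}M_{jy}\Big)$$
if every column in $A$ has sum below one, and set $\Phi(M)=0$ otherwise. A column sum that is at least one stays so, and in that case $\Phi$ stays zero.

In the other case, every column of $A$ that meets an edge is open. A step therefore changes at most two entries in the columns of $A$, and two such changes have opposite signs. The displayed product is then a concave function of $\xi$, and it bounds the new value of $\Phi$ from above.

By Jensen's inequality, $\mathbb E\Phi$ cannot increase. Initially $\Phi\le\prod_j(1-R_j(A))$, and at termination $\Phi$ is the indicator that the batch fails. □
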